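# Compromise estimation with many narrow models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter can be estimated in a wide model or in any of $K$ narrower ones. When narrow model $k$ causes no bias, it removes a fraction $s_k$ of the wide estimator's risk. We answer two questions about such a list, in the normal limit experiment with squared error loss, assuming that the $K$ differences between wide and narrow estimators are linearly independent. (i) If one of the narrow estimators is unbiased, but we do not know which, how large a saving can be guaranteed? Up to a power of $\log(eL)$ the answer is $1/L^2$, where $L=\sum_k s_k^{-1/2}$, whatever the estimand and the correlations. An explicit model average attains this order. With equal $s_k$, only about a fraction $K^{-2}$ of the saving survives. (ii) How closely can any selection or averaging method follow the best model on the list? We determine, again up to logarithms, how far the minimax regret lies below that of the wide estimator. For well-conditioned lists with comparable $s_k$ we also find the exact order of the guaranteed saving, both when at least one narrow estimator is unbiased and when at least $m\ge\log K$ are.

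**Key words:** *compromise estimators, focused information criterion, local misspecification, minimax regret, model averaging, tolerance radius*

## 1. Introduction and motivating examples

Hjort (1993) showed that a narrow model gives better estimates than a wide one as long as the departure stays within one standard error. He also showed that a compromise estimator can keep much of this advantage at a bounded cost elsewhere. His Section 5I proposes going further, by starting from a wide model and smoothing towards several narrower ones, with weights that may depend on the estimand. The focused information criterion and frequentist model averaging carry out this programme (Claeskens and Hjort, 2003, 2026; Hjort and Claeskens, 2003).

This article asks what any such method can guarantee. How much can be saved when it is unknown which narrow model is adequate? And how close can one come to the best model on the list?

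**Example A.** A trial gives an unbiased estimate of an effect. There are also $K$ outside estimates, at least one of which is believed to be unbiased. What is that belief worth?

**Example B.** A regression function is expanded in $K$ orthogonal terms, and the order is to be chosen for estimating one linear functional. Can a data-driven choice do nearly as well as the best order?

**Example C.** In the same regression all subsets of terms are allowed, and at least half of the coefficients vanish. Knowing which half would halve the variance. How much can be had without knowing?

The main result, in Section 3, says that savings combine by adding their reciprocal square roots. Let the individual savings be $s_1,\dots,s_K$, and let $G$ be the largest saving that can be guaranteed under all $K$ models at once. Then
$$G^{-1/2}\approx s_1^{-1/2}+\cdots+s_K^{-1/2},$$
up to logarithmic factors. The only assumption is that the $K$ differences between wide and narrow estimators are linearly independent. The upper bound on $G$ applies even to estimators whose risk is unbounded away from the narrow models. Section 4 deduces the minimax regret. Section 5 finds exact orders for well-conditioned lists with comparable savings. Section 6 discusses scope, and Section 7 returns to the examples.

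The problem with one narrow model goes back to Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983, 1984). Armstrong, Kline and Sun (2023) compute optimally adaptive rules in low dimensions. For the total squared error of a mean vector, long lists are cheap: exponential weighting comes within an additive $O(\log K)$ of the best of $K$ projections (Leung and Barron, 2006). Our results show that a single estimand behaves quite differently.

For linear functionals, Cai and Low (2004) study minimax rates over unions of convex sets, and Collier, Comminges and Tsybakov (2017) find the rate for the sum of a sparse vector. Rates determine a risk up to a constant factor, so they do not determine the saving relative to the wide estimator. If every narrow estimator has variance zero, our problem becomes one about the Fisher information of a normal mixture with $K$ atoms on the line, for which see Barletta and Dytso (2026). In general the narrow models are hyperplanes at arbitrary angles to each other, and the difficulty is to obtain a bound that does not depend on those angles.

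## 2. Large-sample framework

Let the wide model be regular, with parameter $\theta\in\mathbb R^d$ and information matrix $J_0$ at a point $\theta_0$ common to $K$ smooth submodels. Take the true parameter to be $\theta_0+J_0^{-1/2}h/\sqrt n$. Measure a smooth estimand in units of the standard error of its wide estimator. In the limit one observes
$$X\sim N_d(h,I),\qquad\text{and estimates}\quad \mu=b'h,\quad |b|=1. \tag{2.1}$$
The risk of an estimator $\delta$ is $R(\delta,h)=E_h(\delta-\mu)^2$. The wide estimator $W=b'X$ has risk 1.

Submodel $k$ becomes a subspace $V_k$, with orthogonal projection $P_k$ and estimator $\hat\mu_k=b'P_kX$. Write $(I-P_k)b=\rho_ku_k$, with $|u_k|=1$, and assume $\rho_k>0$. Then $u_k'b=\rho_k$. With
$$s_k=\rho_k^2,\qquad a_k=u_k'h,\qquad Z_k=u_k'X\sim N(a_k,1),$$
we have
$$\hat\mu_k=W-\rho_kZ_k,\qquad R_k(h)=R(\hat\mu_k,h)=1-s_k+s_ka_k^2. \tag{2.2}$$
Thus $\hat\mu_k$ is unbiased when $a_k=0$, and is at least as good as $W$ on Hjort's tolerance strip $|a_k|\le1$. If the submodel imposes a single restriction, $a_k=0$ says exactly that it is true.

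Call the list *nondegenerate* if the correlation matrix $\Gamma=(u_j'u_k)$ of $Z$ is nonsingular. Define
$$G=1-\inf_\delta\ \sup\{R(\delta,h): a_k=0\text{ for some }k\},\qquad
L=\sum_{k=1}^K\frac1{\rho_k},\qquad w_k=\frac1{L\rho_k}. \tag{2.3}$$
The $w_k$ sum to 1, and $L\ge K$.

All results are stated for (2.1), which is exact in normal linear regression with known variance. They transfer to regular models, for fixed $K$ as $n\to\infty$, when risk means the mean squared error of the limit distribution. Indeed, an estimator sequence with limit distributions under all $h$ is matched by a randomised estimator in (2.1) (van der Vaart, 1998, Theorem 8.3), and averaging out the randomisation does not increase risk. Conversely, the estimators constructed below differ from $W$ by a bounded continuous function of $Z$, so sample versions can be substituted.

We write $\phi$ for the standard normal density in any dimension and $N$ for a standard normal vector. The derivative in direction $v$ is $\partial_v$, and $I_v(p)=\int(\partial_vp)^2/p$. The first lemma is the identity of Brown (1971).

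**Lemma 1.** *For any prior $\Pi$ with marginal density $p=\Pi*\phi$, and any $\delta$,*
$$\int R(\delta,h)\,\Pi(dh)\ge1-I_b(p).$$

**Proof.** The variable $W-\mu$ has second moment 1 and conditional mean $-\partial_b\log p(X)$. Hence the mean posterior variance of $\mu$ is $1-I_b(p)$. ∎

We therefore want priors whose marginals change slowly in one direction. As in Bickel (1981), we use a *cosine variable of length $\ell$*. This is a variable $T$ with density $f(t)=(2/\ell)\cos^2(\pi t/\ell)$ on $[-\ell/2,\ell/2]$, or a translate of it. Its Fisher information is $4\pi^2/\ell^2$.

**Lemma 2.** *Let $T$ be a cosine variable of length $\ell$. Given $T=t$, let the parameter have law $\Pi_t$, with $p_t(y)=(\Pi_t*\phi)(y)$ continuously differentiable in $(t,y)$. Let $\Pi$ and $p$ be the resulting prior and marginal, and put $\sigma=(\partial_t+\partial_v)\log p_t$.*

*(i) $I_v(p)\le8\pi^2/\ell^2+2E\sigma^2$.*

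*(ii) If $\Theta$ is nonempty and $\Pi(\Theta)\ge1-\varepsilon$, then some prior concentrated on $\Theta$ has a marginal with $I_v\le8I_v(p)+8|v|^2\sqrt\varepsilon$.*

**Proof.** Integration by parts gives $\partial_vp=\int(\sigma+f'/f)\,f\,p_t\,dt$. So the score of $p$ is a conditional expectation of $\sigma+f'/f$, and (i) follows.

In (ii), a point mass will do if $\varepsilon>1/2$. Otherwise write $p=p_1+p_2$, where the two parts come from $\Theta$ and its complement. Their scores are conditional expectations of $-v'N$. Hence $I_v(p_2)\le\varepsilon|v|^2$ and $\int(\partial_v\log p_1)^4p_1\le3|v|^4$. Where $p_1\ge p_2$,
$$\frac{(\partial_vp_1)^2}{p_1}\le\frac{4(\partial_vp)^2}{p}+\frac{2(\partial_vp_2)^2}{p_2}.$$
The set where $p_1<p_2$ has $p_1$-mass at most $\varepsilon$, so by Cauchy–Schwarz it contributes at most $\sqrt{3\varepsilon}\,|v|^2$ to $I_v(p_1)$. Normalising $p_1$ costs at most a factor 2. ∎

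## 3. Solution

In this section and the next, all constants are absolute. In particular they do not depend on $d$, $K$, $b$ or $\Gamma$.

**Theorem 1.** *There are constants $c_0,C>0$ such that the following hold.*

*(i) For any list, let $0<\Delta\le1/(5L^2)$, and let $g_1,\dots,g_K\ge0$ satisfy $\sum w_kg_k\le\Delta$. Then the estimator*
$$\mu^*=\Bigl(1-\sum_kc_k\Bigr)W+\sum_kc_k\hat\mu_k,\qquad
c_k=\frac{g_k+\Delta}{0.95\,s_k\max(1,|Z_k|)}, \tag{3.1}$$
*is a convex combination. Its risk is at most $1-g_k$ whenever $|a_k|\le1$, and at most $1+\Delta$ everywhere.*

*(ii) Let the list be nondegenerate, with $\max w_k\le c_0/\log^2(eL)$. Suppose an estimator has risk at most $1-g_k$ whenever $a_k=0$, for each $k$, where $g_1,\dots,g_K\ge0$. Then*
$$\sum_kw_kg_k\le\frac{C\log^3(eL)}{L^2}. \tag{3.2}$$

*(iii) For every nondegenerate list,*
$$\frac1{5L^2}\le G\le\frac{C\log^4(eL)}{L^2}. \tag{3.3}$$

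Under the conditions of (ii), the attainable nonnegative savings thus form a simplex, up to a logarithmic factor. Part (i) holds on the whole tolerance strips, so (3.3) is unchanged if "some $\hat\mu_k$ is unbiased" is weakened to "some model is tolerable".

### 3A. The estimator

**Proof of (i).** Put $\lambda_k=(g_k+\Delta)/(0.95\rho_k)$ and $\lambda=\sum\lambda_k$. Then $\lambda\le2\Delta L/0.95$, so $\lambda^2\le\Delta$ and $\lambda L<1$. As $c_k\le\lambda_k/\rho_k\le\lambda_kL$, the $c_k$ sum to less than 1.

Let $\psi(z)$ be $z$ truncated to $[-1,1]$. Then $\mu^*=W-\sum\lambda_k\psi(Z_k)$, a sum of limited translations in the sense of Efron and Morris. Gaussian integration by parts gives
$$R(\mu^*,h)\le1+\lambda^2-2\sum_k\lambda_k\rho_k\,P_h(|Z_k|\le1).$$
If $|a_k|\le1$, the $k$th probability is at least $\Phi(2)-\Phi(0)>0.475$. Both risk bounds follow. ∎

### 3B. A local inequality

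The idea behind (ii) is that a risk function is smooth. If it is at most 1 on sufficiently many hyperplanes, it cannot be much larger between them. This is how Marcinkiewicz–Zygmund inequalities lead to positive quadrature rules (Mhaskar, Narcowich and Ward, 2001); sampling on hyperplanes is studied by Unnikrishnan and Vetterli (2013). To make the argument free of the dimension and the angles, we use smoothness only along the normal of each hyperplane, and place the hyperplanes at random.

Put $\omega(t)=1/(1+t^2)$, and note that $\omega(t+z)\le3\omega(t)$ for $|z|\le1$. Fix an even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Write $\kappa_\Omega(t)=\Omega\kappa(\Omega t)$.

**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. Let $F$ be entire, with $|F(t+iy)|\le F^*(t)e^{2y^2}$ for real $t,y$, where $F^*$ is integrable. Then for $\Omega\ge1$ and real $t,t_0$ with $|t-t_0|\le1/\Omega$,*
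$$|F(t)|+\frac{|F'(t)|}\Omega\le C_0\Bigl\{\Omega\int|F(z)|\,\omega(\Omega(z-t_0))\,dz+e^{-\Omega^2/8}\int F^*\Bigr\}.$$

**Proof.** Shifting the contour by $|\xi|/4$ gives $|\hat F(\xi)|\le e^{-\xi^2/8}\int F^*$. By Fourier inversion, $F-F*\kappa_\Omega$ and its derivative are bounded by $Ce^{-\Omega^2/8}\int F^*$. For $F*\kappa_\Omega$ and its derivative, use $|\kappa|+|\kappa'|\le C\omega$. ∎

### 3C. The bound for all estimators

**Proof of (ii).** Put
$$D=12\log(eL),\quad \Omega=\sqrt{8D},\quad \eta=\frac1{8\pi C_0\Omega},\quad \ell=\frac{c_1L}{D^{3/2}},\quad \nu=\frac L{2\ell}.$$
Choose $c_1\le1$ so small that $\eta\nu\ge4D$. Since $\rho_k=1/(Lw_k)$, we can then choose $c_0$ so small that $\rho_k\ell\ge6\sqrt D$ for all $k$. In particular $1\le\ell\le L$ and $\nu\ge1$.

*Step 1: a reference prior.* Let $\gamma$ be the density of $Tb+N$, where $T$ is a centred cosine variable of length $\ell$. We also write $\gamma$ for the corresponding measure. Put
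$$Q=\{x:\ |b'x|\le\ell-1,\ \ |u_k'x|\le\rho_k\ell-1\text{ for all }k\}.$$
Since $|T|\le\ell/2$ and $\rho_k\ell/2-1\ge\sqrt{2D}$,
$$\gamma(Q^c)\le2(K+1)e^{-D}\le\tfrac12 .$$

Draw $t_1,\dots,t_K$ independently, with $t_k$ uniform on $[-\rho_k\ell,\rho_k\ell]$. The density of $t_k$ on this interval is $\nu w_k$. By nondegeneracy there is an $h_0$, depending linearly on $(t_k)$, with $u_k'h_0=-t_k$ for all $k$. In the coordinates $h=h_0+x$, the condition $a_k=0$ becomes $u_k'x=t_k$.

Let $\delta$ be the given estimator, and let $\bar\delta(y)$ be $\delta(h_0+y)-b'h_0$ truncated to $[-\ell,\ell]$. Define
$$H(x)=\Bigl[1-\int\{\bar\delta(y)-b'x\}^2\phi(y-x)\,dy\Bigr]\gamma(x).$$
Truncation does not increase the risk when $|b'x|\le\ell$. Therefore
$$H(x)\ge g_k\gamma(x)\ge0\qquad\text{if }u_k'x=t_k\text{ and }|b'x|\le\ell. \tag{3.4}$$
Lemmas 1 and 2(i), with $\sigma=0$, give
$$\int H\le8\pi^2/\ell^2. \tag{3.5}$$

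For a unit vector $u$ and real $y$ we have $|\phi(x+iyu)|=\phi(x)e^{y^2/2}$, and hence also $|\gamma(x+iyu)|\le\gamma(x)e^{y^2/2}$. So $H$ is entire, and
$$|H(x+iyu)|\le H^*(x)e^{2y^2},\qquad H^*(x)=\{1+(\ell+|b'x|)^2\}\gamma(x).$$
By Cauchy–Schwarz, $\int_AH^*\le C\ell^2\gamma(A)^{1/2}$ for every measurable set $A$.

*Step 2: one hyperplane at a time.* Put
$$S_k=\Omega\int|H(x)|\,\omega(\Omega(u_k'x-t_k))\,dx+e^{-D}\int H^*.$$
Apply Lemma 3 on each line parallel to $u_k$, at the point where it crosses the hyperplane $u_k'x=t_k$. Integrating over the lines gives
$$\int_{u_k'x=t_k}|H|\le C_0S_k, \tag{3.6}$$
with respect to surface measure.

Let $H_-$ be the negative part of $H$. If such a line meets $Q$ within distance $\eta$ of the hyperplane, then $H\ge0$ at the crossing point, by (3.4). The integral of $H_-$ over the segment of half-length $\eta$ around that point is then at most $\eta^2$ times the maximum of $|\partial_{u_k}H|$ on the segment. Lemma 3 gives
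$$\int_QH_-(x)\,1\{|u_k'x-t_k|\le\eta\}\,dx\le C_0\eta^2\Omega\,S_k. \tag{3.7}$$

*Step 3: the hyperplanes are evenly spread around most points.* Define
$$A_1(x)=\sum_k1\{|u_k'x-t_k|\le\eta\},\qquad A_2(x)=\sum_k\omega(\Omega(u_k'x-t_k)),$$
$$Q_0=\{x\in Q:\ A_1(x)\ge\eta\nu,\ \ A_2(x)\le2\pi\nu/\Omega\}.$$
For fixed $x\in Q$, both sums have independent terms in $[0,1]$. The mean of $A_1$ is $2\eta\nu$, and that of $A_2$ is at most $\pi\nu/\Omega$. Chernoff's bounds give
$$P(x\notin Q_0)\le e^{-\eta\nu/4}+e^{-\pi\nu/(3\Omega)}\le2e^{-D}.$$
Here and below, probability and expectation refer to $(t_k)$. By Fubini's theorem, $E\gamma(Q_0^c)\le(2K+4)e^{-D}$.

Put
$$\mathcal E=K\Omega\int_{Q_0^c}H^*+Ke^{-D}\int H^*.$$
Using $K\le L$, $\ell\le L$, $\Omega\le C\sqrt L$ and $e^{-D/2}\le L^{-6}$, we obtain
$$\sum_kS_k\le2\pi\nu\int|H|+\mathcal E,\qquad E\mathcal E\le CL^{-2}. \tag{3.8}$$

*Step 4: the negative part is small.* Sum (3.7) over $k$ and divide by $\eta\nu$. As $2\pi C_0\eta\Omega=1/4$, (3.8) gives
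$$\int_{Q_0}H_-\le\tfrac14\int|H|+\mathcal E.$$
Also $\int_{Q_0^c}H_-\le\mathcal E$. Since $\int|H|=\int H+2\int H_-$, it follows from (3.5) that
$$\int|H|\le16\pi^2/\ell^2+8\mathcal E. \tag{3.9}$$

*Step 5: conclusion.* By (3.4), (3.6), (3.8) and (3.9),
$$\sum_kg_k\int_{Q\cap\{u_k'x=t_k\}}\gamma\ \le\ C\nu(\ell^{-2}+\mathcal E).$$
The $k$th surface integral has expectation $\nu w_k\gamma(Q)\ge\nu w_k/2$. Taking expectations gives $\sum w_kg_k\le C(\ell^{-2}+L^{-2})$, which is (3.2). ∎

**Proof of (iii).** The lower bound is (i) with all $g_k=\Delta=1/(5L^2)$. If the condition on the $w_k$ in (ii) holds, the upper bound follows from (3.2). If it fails, some $\rho_k$ is less than $\log^2(eL)/(c_0L)$. The minimax risk on the single subspace $a_k=0$ is $1-\rho_k^2$, so $G\le\rho_k^2$, and the upper bound again follows. ∎

## 4. Following the best model on the list

A focused criterion estimates the risks $R_k(h)$ and aims at the smallest. Its success can be measured by its maximum regret. The least possible value, over all estimators, is
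$$\operatorname{reg}=\inf_\delta\sup_h\bigl[R(\delta,h)-\min\{1,R_1(h),\dots,R_K(h)\}\bigr].$$
Number the models so that $s_1\ge\dots\ge s_K$. The wide estimator, which ignores the list, has maximum regret $s_1$. Put
$$L_j=\sum_{k\le j}s_k^{-1/2},\qquad \Delta_0=\min_{1\le j\le K}\{s_1-s_j+L_j^{-2}\}.$$

**Theorem 2.** *For every nondegenerate list,*
$$\frac{\Delta_0}{10}\le s_1-\operatorname{reg}\le C\Delta_0\log^4(e/\Delta_0).$$

**Proof.** If $a_k=0$ for some $k\le j$, the best model has risk at most $1-s_j$. Theorem 1(iii), applied to the first $j$ models, therefore gives
$$\operatorname{reg}\ge s_j-C\log^4(eL_j)/L_j^2. \tag{4.1}$$
At the minimising $j$ we have $s_1-s_j\le\Delta_0$ and $L_j\ge\Delta_0^{-1/2}\ge1$. The function $\log^4(ex)/x^2$ decreases for $x\ge e$ and lies between positive constants on $[1,e]$. This proves the upper bound.

For the lower bound, let $j$ be the largest index with $s_1-s_j<\Delta_0/2$. Then $L_j^{-2}\ge\Delta_0/2$. Apply Theorem 1(i) to the first $j$ models, with all $g_k=\Delta=\Delta_0/10$. There are three cases.

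- Against a model $k\le j$ with $|a_k|\le1$, the regret is at most $s_1-\Delta$.
- Against the wide model, or a model with $|a_k|>1$, it is at most $\Delta$.
- Against a model $k>j$, it is at most $\Delta+s_k\le\Delta+s_1-\Delta_0/2$.

Since $\Delta_0\le s_1$, each bound is at most $s_1-\Delta$. ∎

## 5. Exact orders for well-conditioned lists

Let $G_m$ be defined like $G$, but with the supremum taken over those $h$ for which at least $m$ of $a_1,\dots,a_K$ vanish. Thus $G_1=G$. If model $k$ sets the $k$th extra parameter to its null value, $G_m$ is the saving that can be guaranteed over all submodels retaining at most $K-m$ of the extra parameters.

**Theorem 3.** *Suppose $K\ge2$, $B^{-1}I\le\Gamma\le BI$ and $s\le s_k\le B^2s$ for all $k$. Put $r=K-m$ and $\Lambda=\log(e+r^2/K)$. Then, with constants depending only on $B$,*
$$G_1\asymp s\,\frac{\log^2K}{K^2},\qquad\text{and}\qquad
G_m\asymp s\,\frac{m^2\Lambda}{r^2+K}\quad\text{for }\log K\le m\le K. \tag{5.1}$$

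The proof occupies the rest of the section. Constants may now depend on $B$. Put $v_k=\rho_k/\sqrt s\in[1,B]$, and let $\Theta_m$ be the set of $x\in\mathbb R^K$ with at least $m$ zero coordinates.

### 5A. Two estimators

Add independent $N(0,BI-\Gamma)$ noise to $Z$ and divide by $\sqrt B$. This gives $Y\sim N_K(x,I)$, with $x=a/\sqrt B$. The added noise can be averaged out at the end. For bounded $U$, the estimator $W-\lambda U(Y)$ has risk
$$1-2\lambda\sqrt{s/B}\;\partial_vE_xU+\lambda^2E_xU^2.$$
Optimising over $\lambda$ shows that
$$\partial_vE_xU\ge A>0\ \text{ and }\ E_xU^2\le A'\ \text{ on }\Theta_m\quad\Longrightarrow\quad G_m\ge\frac{sA^2}{BA'}. \tag{5.2}$$

*General $m$.* We deconvolve a Fejér kernel, a device used by Jin (2008) to estimate the proportion of zero means. With $\Omega^2=\Lambda$, put
$$\beta(x)=\frac2\pi\int_0^\Omega\Bigl(1-\frac\xi\Omega\Bigr)\frac{\sin\xi x}\xi\,d\xi,\qquad
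\tilde\beta(y)=\frac2\pi\int_0^\Omega\Bigl(1-\frac\xi\Omega\Bigr)e^{\xi^2/2}\frac{\sin\xi y}\xi\,d\xi.$$
Then $E\tilde\beta(Y_k)=\beta(x_k)$. The derivative $\beta'(x)=2(1-\cos\Omega x)/(\pi\Omega x^2)$ is nonnegative, has integral 2, and equals $\Omega/\pi$ at zero. As $\beta$ is odd, $|\beta|\le1$. Moreover,
$$|\tilde\beta|\le1+\frac2\pi\int_0^\Omega\frac{e^{\xi^2/2}-1}{\xi}\,d\xi\le e^{\Omega^2/2}.$$

Take $U=\sum\tilde\beta(Y_k)$. On $\Theta_m$ we have $\partial_vE_xU\ge m\Omega/\pi$, $|E_xU|\le r$ and $\operatorname{Var}_xU\le Ke^{\Lambda}=eK+r^2$. Now (5.2) gives the lower bound for $G_m$ in (5.1), for every $m$.

*The case $m=1$.* A further logarithm comes from a bounded statistic whose mean vanishes on all of $\Theta_1$. Put
$$S(y)=\prod_k\bigl(1-\sqrt2\,e^{-y_k^2/2}\bigr),\qquad \bar S(x)=E_xS=\prod_k\bigl(1-e^{-x_k^2/4}\bigr),$$
$$U(y)=\sum_k\arctan y_k+K\int_0^1(1-t)\,S(y+tv)\,dt.$$
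Then $|S|\le1$ and $|U|\le3K$. Write $z=\sum\omega(x_k)$. Jensen's inequality gives $E\omega(Y_k)\ge\omega(x_k)/2$. On $\Theta_1$ we have $\bar S(x)=0$, so integration by parts in $t$ yields
$$\partial_vE_xU\ge z/2+K\int_0^1\bar S(x+tv)\,dt.$$

The function $-\log(1-e^{-x^2/4})$ has an integrable singularity at zero and Gaussian tails. Its average over $[x_k,x_k+v_k]$ is therefore at most $C\omega(x_k)$. By Jensen's inequality again,
$$\partial_vE_xU\ge z/2+Ke^{-Cz}\ge c\log K.$$
For the last step, consider separately $Cz\ge\frac12\log K$ and $Cz<\frac12\log K$. Now (5.2) gives the lower bound for $G_1$.

### 5B. Preparations for the upper bounds

Let $\mathbf 1=(1,\dots,1)'$, and let $\mathcal I_m$ be the infimum of $I_{\mathbf 1}(\Pi*\phi)$ over priors on $\Theta_m$. A point mass shows that $\mathcal I_m\le K$. We claim that
$$G_m\le B^3s\,\mathcal I_m. \tag{5.3}$$

Draw $x$ from $\Pi$ and put $a=D_0x$, where $D_0=B^{-3/2}\operatorname{diag}(v_k)$. Since $D_0^2\le B^{-1}I\le\Gamma$, the vector $Z$ is distributed as $D_0(x+N)$ plus independent noise. A shift of $X$ by $b$ shifts $Z$ by $B^{3/2}\sqrt s\,D_0\mathbf 1$. Adding noise cannot increase information, so the information in $Z$ for this shift is at most $B^3sI_{\mathbf 1}(\Pi*\phi)$. Give the component of $h$ orthogonal to all $u_k$ an independent normal prior with variance tending to infinity. Its contribution to $I_b$ tends to zero, and Lemma 1 proves (5.3).

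We need two ways of hiding atoms under normal noise. The first matches low frequencies, as in lower bounds for estimating a null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024). Let $\chi(x)=\Omega\,\omega(\Omega x)/\pi$ be the Cauchy density with scale $1/\Omega$.

**Lemma 4.** *For every $\Omega$ above an absolute constant $\Omega_0\ge1$, there is a smooth function $q$ with $\int q=1$ and $|q|+|q'|/\Omega\le C\chi$, such that $\zeta=\phi-\phi*q$ satisfies*
$$\int\frac{\zeta^2+\zeta'^2}\phi\le Ce^{-\Omega^2/4}.$$

**Proof.** Start with $q(x)=\kappa_\Omega(x)e^{-3x^2/2}$, which obeys the pointwise bound. Then
$$\frac{\zeta(y)}{\phi(y)}=1-\int\kappa_\Omega(x)e^{xy-2x^2}dx
=\frac1{2\pi}\int\{1-\hat\kappa(\xi/\Omega)\}\sqrt{\pi/2}\;e^{(y-i\xi)^2/8}\,d\xi.$$
The integrand vanishes for $|\xi|\le\Omega$. So $\zeta/\phi$ and its derivative are at most $C(1+|y|)e^{(y^2-\Omega^2)/8}$ in absolute value, which gives the integral bound. It also gives $|1-\int q|\le Ce^{-\Omega^2/8}$. For large $\Omega$, dividing $q$ by $\int q$ therefore preserves both bounds. ∎

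The second way uses a lattice.

**Lemma 5.** *For $M\ge1$, let $\tau$ take values in $\mathbb Z/\sqrt M$ with probabilities proportional to $\phi(\tau-z)$. Let $p_z(y)$ be the density of $\tau$ plus an independent standard normal. Then*
$$|(\partial_z+\partial_y)\log p_z(y)|\le Ce^{-M},\qquad P(|\tau-z|\ge t)\le4e^{-t^2/2}\quad(t\ge0).$$

**Proof.** Let $\phi_\alpha$ be the centred normal density with variance $\alpha$. By Poisson summation,
$$\vartheta_\alpha(z):=\frac1{\sqrt M}\sum_i\phi_\alpha\Bigl(\frac i{\sqrt M}-z\Bigr)=1+2\sum_{j\ge1}e^{-2\pi^2\alpha j^2M}\cos(2\pi j\sqrt M z).$$
Completing the square gives
$$p_z(y)=\phi_2(y-z)\,\frac{\vartheta_{1/2}((y+z)/2)}{\vartheta_1(z)},$$
and the first claim follows. The second follows from $Ee^{\lambda(\tau-z)}=e^{\lambda^2/2}\vartheta_1(z+\lambda)/\vartheta_1(z)\le2e^{\lambda^2/2}$. ∎

### 5C. Three priors

Each prior is built from a cosine variable $T$ of length $\ell$. If it falls outside $\Theta_m$ with probability at most $\varepsilon$, Lemma 2 gives
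$$\mathcal I_m\le C\bigl(\ell^{-2}+E\sigma^2+K\sqrt\varepsilon\bigr),\qquad \sigma=(\partial_t+\partial_{\mathbf 1})\log p_t. \tag{5.4}$$

*Many zeros.* We first show, for every $m$, that
$$\mathcal I_m\le CK^2\Lambda/(r^2+K). \tag{5.5}$$
For $r^2\le K$ this follows from $\mathcal I_m\le K$. Otherwise put $\alpha=r/(2K)$, $\Omega^2=\max(\Omega_0^2,4\Lambda)$ and $\ell=c\alpha/\Omega$, with $T$ centred. Given $T=t$, let the coordinates be independent, each with an atom of mass $1-\alpha$ at zero and a continuous part with density
$$\alpha\chi(x-t)+(1-\alpha)\{q(x-t)-q(x)\}.$$
This has mass $\alpha$. It is nonnegative for small $c$, because $|q(x-t)-q(x)|\le C\Omega\ell\,\chi(x-t)$.

After adding noise, one coordinate has a density that is at least $(1-\alpha)\phi(y)$, and that equals a function of $y-t$ plus $(1-\alpha)\zeta(y)$. Its contribution to $\sigma$ therefore has conditional mean zero and second moment at most $\int\zeta'^2/\phi$. By conditional independence,
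$$E\sigma^2\le CKe^{-\Lambda}\le CK^2/r^2.$$
The number of nonzero coordinates is binomial with mean $r/2$, so we may take $\varepsilon=e^{-r/6}$. Now (5.4) gives (5.5).

*Fewer zeros.* Let $m\ge\log K$ and $\Omega^2=\max(\Omega_0^2,16\log K)$. Fix a smooth function $\alpha(\cdot)$ with values in $[0,\alpha_0]$, equal to $\alpha_0$ on $[-1,1]$ and zero outside $[-2,2]$. For real $z$, consider the law with an atom of mass $\alpha(\Omega z)$ at zero and a continuous part with density
$$\chi(x-z)-\alpha(\Omega z)q(x).$$
For a small absolute $\alpha_0$, this density is at least $\chi(x-z)/2$.

After adding noise the density is $p_z(y)=(\phi*\chi)(y-z)+\alpha(\Omega z)\zeta(y)$, so
$$(\partial_z+\partial_y)p_z=\Omega\alpha'(\Omega z)\zeta+\alpha(\Omega z)\zeta'.$$
This integrates to zero and vanishes for $|z|>2/\Omega$. For $|z|\le2/\Omega$ we have $p_z\ge c\,\phi*\chi\ge c'\phi$, since $\chi$ is symmetric and has mass at least $1/2$ on $[-1,1]$. By Lemma 4, the corresponding score has second moment at most $C\Omega^2e^{-\Omega^2/4}$.

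Fix an integer $A\ge48/\alpha_0$. If $K<Am$, (5.5) already gives the bound in (5.1). Otherwise put $\ell=K/(Am\Omega)$ and let $T$ range over $[0,\ell]$. Given $T=t$, draw the coordinates independently from the laws above, with $z_k=t-k/(Am\Omega)$.

At least $Am$ indices have $|z_k|\le1/\Omega$, and each of these coordinates is zero with probability $\alpha_0$. By Chernoff's bound, fewer than $m$ zeros occur with probability at most $e^{-6m}\le K^{-6}$. Also $E\sigma^2\le C\Omega^2K^{-3}$. So (5.4) gives $\mathcal I_m\le Cm^2\log K/K^2$. As $r\ge K/2$ here, this is the required order.

*One zero.* Let $M$ be the smallest even integer above $192\log K$. If $K<M$, then $K$ is bounded and $\mathcal I_1\le K$ suffices. Otherwise form $J=\lfloor K/M\rfloor$ blocks of $M$ coordinates, and let $T$ range over $[1/4,\,J/2+1/4]$.

Given $T=t$, draw $\tau_0,\dots,\tau_{J-1}$ independently as in Lemma 5, with $z=\sqrt M\,t$. Give block $j$ the coordinates
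$$x_{j,i}=\frac{\tau_j}{\sqrt M}-\frac j2-\frac iM,\qquad i=1,\dots,M,$$
and set any leftover coordinates equal to $t$.

For some $j$ we have $|t-(j+1)/2|\le1/4$. If $|\tau_j-\sqrt M\,t|<\sqrt M/4$ for that $j$, then $\tau_j/\sqrt M$ is a point of $\mathbb Z/M$ in $(j/2,\,j/2+1)$, and block $j$ contains a zero. So we may take $\varepsilon=4e^{-M/32}\le4K^{-6}$.

Within a block, only the component along the unit vector $\mathbf 1/\sqrt M$ depends on $t$ or is affected by a shift along $\mathbf 1$. Up to a constant, that component of the observation is $\tau_j$ plus a standard normal. Lemma 5 gives $|\sigma|\le CJ\sqrt M\,e^{-M}$. With $\ell=J/2$, (5.4) gives $\mathcal I_1\le C\log^2K/K^2$. Together with (5.3), this completes the proof of Theorem 3. ∎

## 6. Discussion

**6A. Models with several restrictions.** Theorem 1 concerns the sets where the narrow estimators are unbiased or tolerable. For a model with several restrictions, these sets are larger than the model itself, and the upper bounds are not claimed for the smaller sets. A cruder bound does hold there.

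**Proposition.** *Suppose $K\ge2$ and the subspaces $V_1^\perp,\dots,V_K^\perp$ are linearly independent. Then every estimator has maximum risk at least $1-C\log K/K^2$ on $\bigcup V_k$, with $C$ absolute.*

**Proof.** Put $M=2\log K$. By independence, some $h_0$ has $h_0+(k/\sqrt M)b\in V_k$ for every $k$. Let $T$ be a cosine variable on the middle half of $[0,K/\sqrt M]$. Take $h=h_0+\tau b$, with $\tau$ as in Lemma 5 and $z=T$. Then $|\sigma|\le Ce^{-M}$, and $h$ misses $\bigcup V_k$ with probability at most $4e^{-K^2/(32M)}$. Apply Lemmas 1 and 2. ∎

**6B. The logarithms.** Their power depends on the correlations. For one-restriction models with all $s_k=1/2$, the proposition gives $G\le Cs_k\log K/K^2$, whereas Theorem 3 has $\log^2K$. We do not know the best power in (3.3), which lies between 2 and 4. In Theorem 3 the range $1<m<\log K$ is settled only up to one logarithm: by monotonicity, $K^2G_m/s$ lies between constant multiples of $\log^2K$ and $\log^3K$.

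**6C. What the bounds mean for focused methods.** They concern guarantees. A focused method can save much more at particular parameter values, for example where all the narrow models hold together. Theorem 1 shows what this costs. Take a nondegenerate list with equal savings $s$ and $K\ge\log^2(eL)/c_0$. Suppose a method guarantees a saving above $Cs\log^3(eL)/K$ under even one favoured model. Then it must be worse than the wide estimator at some point where another narrow estimator is unbiased.

## 7. Examples

**Example A.** Let the trial estimate have variance 1, and let the outside estimates have variances $\sigma_k^2>0$, all estimates being independent and normal. Pooling with source $k$ saves $s_k=1/(1+\sigma_k^2)$, and the list is nondegenerate. Up to logarithms, knowing that some source is unbiased is worth
$$\Bigl\{\sum_k(1+\sigma_k^2)^{1/2}\Bigr\}^{-2}.$$
If all $\sigma_k=1$, knowing the right source halves the risk. Without that knowledge, the guaranteed saving is between $1/(10K^2)$ and $C\log K/K^2$ for $K\ge2$.

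**Example B.** Take $d=K$ and $\mu=K^{-1/2}\sum h_j$, and let model $k$ keep the first $k-1$ coefficients. The list is nondegenerate, with $s_k=(K-k+1)/K$ and $j\le L_j\le2j$. Hence $\Delta_0\asymp K^{-2/3}$, and Theorem 2 gives
$$\operatorname{reg}=1-K^{-2/3+o(1)}.$$
The wide estimator has maximum regret 1. It is therefore asymptotically minimax for regret among all estimators, including every focused selection or averaging rule.

**Example C.** Keep the same $\mu$. For the models that drop one coefficient each, $\Gamma=I$ and $s=1/K$. By Theorem 3, the minimax risk over vectors with at most $r$ nonzero coefficients tends to 1 if and only if $r/\sqrt K\to\infty$. When half of the coefficients vanish, the guaranteed saving has exact order $\log K/K$. This is what one would get from being told the positions of about $\log K$ of the $K/2$ zeros.

The regret against the best of all $2^K$ subsets can also be found. The empty model and $K-1$ of the one-term models form a nondegenerate sublist, so (4.1) gives $\operatorname{reg}\ge1-C/K$. Theorem 1(i) for the empty model alone, with $g_1=\Delta=1/(5K)$, gives $\operatorname{reg}\le1-1/(5K)$, since every other model saves at most $1-1/K$. The best possible improvement on the wide estimator's maximum regret thus has exact order $1/K$.
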